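# Sparse Neural Contextual Bandits with Many Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual bandits whose reward is a ReLU network with one hidden layer of fixed width, when the contexts are adversarial and the number of actions $K$ is unrestricted. For two-dimensional features and every width $s\ge3$, we show that the minimax regret over $n$ rounds is $\min\{\sqrt{Kn},\,n^{5/7}\}$, up to a factor $n^{o(1)}$. In dimension $d$, we prove that the regret exponent lies between $\frac{d+3}{d+5}$ and $\frac{2d+1}{2d+3}$, improving both known bounds. The lower value is exact in every dimension when the neurons are parallel. The upper bounds are attained by Feel-Good Thompson Sampling and need no separation between neurons. The proofs use incidence geometry to determine how many actions a shallow network can single out one at a time.

## 1 Introduction

In a contextual bandit problem, a learner repeatedly chooses among actions described by feature vectors and sees only the reward of its choice. When there are many actions, it must use a model to infer the rewards of those it has not tried. A narrow neural network is a natural model. It has few parameters, but selects its features from a continuum.

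Flynn, Olkhovskaya and Rognon-Vael (2025) studied such models under the name of uncountable sparsity. They proved regret of order $\sqrt{Ksdn\log n}$, with a nearly matching lower bound for a specially designed feature map, and asked when the dependence on $K$ can be improved. For their example of ReLU networks, the regret must eventually stop growing with $K$, because the reward is Lipschitz. However, the resulting rate $n^{(d+1)/(d+2)}$ makes no use of sparsity. Does finite width still help when there are arbitrarily many actions, and by how much?

**Contributions.** We fix the width $s\ge 3$ and the dimension $d\ge2$.

- Our main result determines the minimax exponent for $d=2$. The regret grows as $\sqrt{Kn}$ until $K$ is about $n^{3/7}$, and then stays at $n^{5/7+o(1)}$. The exponent is the same for every width.
- In every dimension, we give a new lower bound, and an upper bound that is polynomially smaller than the Lipschitz rate.
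- For networks with parallel neurons, we match the lower bound in every dimension.

For general networks with $d\ge3$, our bounds do not meet. The table shows the exponents of $n$ when $K$ is unrestricted.

| | Dimension $d$ | $d=2$ |
|---|---|---|
| Lipschitz upper bound | $\frac{d+1}{d+2}$ | $3/4$ |
| **Upper bound (Theorem 3)** | $\frac{2d+1}{2d+3}$ | $5/7$ |
| **Lower bound (Theorem 1)** | $\frac{d+3}{d+5}$ | $5/7$ |
| Lower bound from spherical caps | $\frac{d+1}{d+3}$ | $3/5$ |

**Outline.** Section 2 defines the problem. Sections 3 and 4 state the lower and upper bounds, and Section 5 discusses them. Related work and all proofs are in the appendices.

**Notation.** We write $\sigma(t)=\max(t,0)$, $[K]=\{1,\dots,K\}$, and $\mathbb B^d$ for the Euclidean unit ball. Constants $c,C>0$ may depend on $s$, $d$ and other fixed parameters, but never on $n$, $K$ or the scale $h$.

## 2 Problem Setting

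### 2.1 Contextual Bandits

In round $t$, an adaptive adversary reveals $X_{t,1},\dots,X_{t,K}\in\mathbb B^d$. The learner selects one of these vectors, $Z_t$, and observes $Y_t=f^*(Z_t)+\xi_t$. The noise is conditionally centred and $1$-sub-Gaussian. The regret is
$$R_n(f^*)=\mathbb E\sum_{t=1}^n\Big(\max_a f^*(X_{t,a})-f^*(Z_t)\Big).$$
We write $R_n^*(\mathcal F,K)$ for its minimax value, with the worst case taken over $f^*\in\mathcal F$, the adversary and the noise.

### 2.2 Sparse Neural Rewards

The class $\mathcal N_{s,d}$ consists of the functions
$$f(x)=\sum_{l=1}^s w_l\,\sigma(\langle\theta_l,x\rangle+b_l),\qquad \|w\|_1\le1,\quad\|\theta_l\|_2\le1,\quad|b_l|\le1.$$
Up to rescaling, this is the neural example of Flynn et al. with one constant feature appended. The subclass $\mathcal N^{\parallel}_{s,d}$ contains the networks whose vectors $\theta_l$ are multiples of one unknown direction.

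### 2.3 Isolated Actions

**Definition.** A class $\mathcal F$ has *isolation exponent at most $\gamma$* if the following holds for all $\kappa\in(0,1)$, all $\gamma'>\gamma$ and all sufficiently small $h$. Whenever $f^*,f_1,\dots,f_N\in\mathcal F$ and $x_1,\dots,x_N\in\mathbb B^d$ are such that $g_i=f_i-f^*$ satisfies
$$|g_i(x_i)|\ge h^{1-\kappa},\qquad |g_i(x_j)|\le h\quad(j\ne i),\tag{1}$$
we have $N<h^{-\gamma'}$.

For example, bounded $1$-Lipschitz functions have isolation exponent $d$, because they can form a bump around each point of a grid.

## 3 Minimax Lower Bounds

**Theorem 1.** *Let $d\ge2$, $s\ge3$ and $\varepsilon>0$. For all sufficiently large $n$ and all $K\ge2$,*
$$R_n^*(\mathcal N_{s,d},K)\ \ge\ R_n^*(\mathcal N^\parallel_{s,d},K)\ \ge\ \tfrac18\min\Big\{\sqrt{Kn},\ n^{\frac{d+3}{d+5}-\varepsilon}\Big\}.$$
*This holds even if the action set is the same in every round.*

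Three parallel neurons form a ridge of height about $h$ on a slab of width about $h$. We therefore need many points, each lying in a slab that avoids all the others. A construction from algebraic number theory supplies almost $h^{-(d+1)/2}$ of them. The proof is in Appendix B.

## 4 Matching Upper Bounds

### 4.1 Method

We use Feel-Good Thompson Sampling (FGTS; Zhang, 2022). For $\mathcal F\subseteq\mathcal N_{s,d}$ and $n\ge2$, take a $1/n$-net $\mathcal G\subseteq\mathcal F$ in the uniform norm, with $\log|\mathcal G|\le C\log n$. In round $t$, draw $f_t\in\mathcal G$ from
$$p_t(f)\ \propto\ \exp\Big(\sum_{t'<t}\Big[\lambda\max_a f(X_{t',a})-\tfrac14\big(f(Z_{t'})-Y_{t'}\big)^2\Big]\Big),$$
and play an action that maximises $f_t$.

**Proposition 2.** *Suppose $\mathcal F\subseteq\mathcal N_{s,d}$ has isolation exponent at most $\gamma\ge0$. For every $\varepsilon>0$, FGTS with a suitable $\lambda$ satisfies*
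$$R_n(f^*)\le C\min\Big\{\sqrt{Kn\log n},\ n^{\frac{\gamma+1}{\gamma+2}+\varepsilon}\Big\}\qquad\text{for all }f^*\in\mathcal F.$$

This reduction is proved in Appendix C. The main work is to bound the isolation exponent.

### 4.2 General Networks

**Theorem 3.** *For all $s\ge1$ and $d\ge2$, the class $\mathcal N_{s,d}$ has isolation exponent at most $d-\frac12$. Hence FGTS has regret $O(n^{\frac{2d+1}{2d+3}+\varepsilon})$, uniformly in $K$. With Theorem 1, this gives, for every $s\ge3$ and uniformly in $K\ge2$,*
$$R_n^*(\mathcal N_{s,2},K)=n^{o(1)}\min\big\{\sqrt{Kn},\ n^{5/7}\big\}.$$

The difficulty is cancellation. Even if a neuron affects another action, the remaining neurons may cancel its effect there.

Our proof zooms in on the actions separately for each neuron, until one of two things happens. In the first case, actions lie densely on both sides of the neuron's kink. We show that the neuron must then be cancelled by nearly identical neurons, and the whole group can be ignored. In the second case, we can move from one action to another without crossing the kink. Composing these moves at different scales gives an inclusion–exclusion identity, which expresses the network's behaviour at one action through its behaviour at others. This contradicts (1). The proof is in Appendix E.

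### 4.3 Parallel Neurons

**Theorem 4.** *For all $s\ge1$ and $d\ge2$, the class $\mathcal N^\parallel_{s,d}$ has isolation exponent at most $\frac{d+1}2$. Hence, for $s\ge3$,*
$$R_n^*(\mathcal N^\parallel_{s,d},K)=n^{o(1)}\min\Big\{\sqrt{Kn},\ n^{\frac{d+3}{d+5}}\Big\}.$$

The proof is in Appendix D.

## 5 Discussion

Finite width improves the regret exponent in every dimension $d\ge2$, however many actions there are. In the plane, we have determined the size of this improvement.

### 5.1 Depth

A network with two hidden layers and width $2d$ computes $\sigma(h-\|x-x_i\|_1)$. Placing these bumps on a grid and arguing as in Appendix B gives regret $\Omega(n^{(d+1)/(d+2)})$. Theorem 3 therefore separates one hidden layer from two by a power of $n$ in every dimension $d\ge2$.

### 5.2 Limitations

We do not know whether $\frac{d+3}{d+5}$ is the correct exponent for general networks when $d\ge3$. There, a move along one kink can also lie along a transversal kink, and the lower bound in Lemma 11(ii) can fail. Our proofs also use compactness, so they give no useful dependence on $s$ or $d$ in the constants.

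## Appendix A. Related Work

### A.1 Neural Bandits

The exponent $\frac{d+1}{d+2}$ comes from Lipschitz bandits (Kleinberg et al., 2008; Slivkins, 2014). Neural tangent kernel methods give a larger exponent (Kassraie and Krause, 2022). Xu et al. (2024) obtain $\sqrt n$ regret when the action set is the sphere and the neurons are separated, with unit norms and unit output weights.

Earlier lower bounds place one neuron on each of many disjoint spherical caps (Dong et al., 2021; Foster et al., 2021a). A cap of radius $\rho$ has height of order $\rho^2$. In our normalisation, this isolates $h^{-(d-1)/2}$ actions at height $h$ and gives the exponent $\frac{d+1}{d+3}$.

The isolation exponent is a variant of the star number, whose role in bandits was developed by Foster et al. (2021a,b). Proposition 2 combines this idea with the decoupling analysis of Zhang (2022).

### A.2 Incidence Geometry

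Cohen, Pohoata and Zakharov (2024) proved that at most $h^{-3/2-o(1)}$ points in the unit square can each have a private tube of width $h$. Pohoata (2026), building on Hunter et al. (2026), showed that this is sharp. Lemma 5 is his number field construction, with a sum of squares in place of a square.

Proposition 9 is a $d$-dimensional version of Theorem 1.9 of Cohen et al. We follow their scheme of boxes, uniformisation, an initial estimate and the high–low method of Roth and of Guth et al. (2019). Lemma 8 replaces their selection argument. These incidence results concern one tube through each point and do not address cancellation, which is the subject of Appendix E. Our final identity there is modelled on the classical fact that iterated differences annihilate sums of ridge functions (Pinkus, 2015).

## Appendix B. Proof of the Lower Bound

**Lemma 5.** *Let $0<\gamma<\frac{d+1}2$. For every $k$, there are points $x_1,\dots,x_k\in\mathbb B^d$ and affine functions $L_i$ with $\|\nabla L_i\|_2\le2\sqrt d$, such that $L_i(x_i)=0$ and $|L_i(x_j)|\ge ck^{-1/\gamma}$ for $j\ne i$.*

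*Proof.* Fix a totally real number field of large degree $D$, such as $\mathbb Q(\cos(2\pi/p))$ for a large prime $p$. Let $\mathcal O(M)$ be the set of its integers whose conjugates all lie in $[-M,M]$. The integers form a lattice of rank $D$, and those of trace zero form a sublattice of rank $D-1$. So there are at least $cM^{D(d-1)+2(D-1)}$ pairs $(u,\tau)$ with $u\in\mathcal O(M)^{d-1}$, $\tau\in\mathcal O(M^2)$ and $\operatorname{Tr}\tau=0$.

To each pair, assign
$$x=\frac1{2d}\Big(\frac uM,\ \frac{\|u\|_2^2+\tau}{M^2}\Big),\qquad L(x')=\big\langle(-2u/M,\,1),\ x'-x\big\rangle.$$
For a different pair $(u',\tau')$,
$$2dM^2L(x')=\|u'-u\|_2^2+\tau'-\tau.$$
This algebraic integer is nonzero: its trace is positive if $u'\neq u$, and it equals $\tau'-\tau$ otherwise. Its conjugates are $O(M^2)$, and their product is a nonzero integer. Hence $|L(x')|\ge cM^{-2D}$. The number of points is at least $c(M^{2D})^{(d+1)/2-1/D}$. Take $D$ so that this last exponent exceeds $\gamma$, and choose $M$ to obtain $k$ points. ∎

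*Proof of Theorem 1.* We may assume $\varepsilon<1/5$. Put
$$k=\min\big\{K,\lceil n^{\frac{d+1}{d+5}-2\varepsilon}\rceil\big\},\qquad h=8\sqrt{dk/n}.$$
If $\gamma$ is close enough to $\frac{d+1}2$, then $k^{1+2/\gamma}=o(n)$. So $h\le\min\{1,ck^{-1/\gamma}\}$ for large $n$. Use the points of Lemma 5 as actions, repeating points if $K>k$. The network
$$f_i=\frac{\sigma(L_i+h)-2\sigma(L_i)+\sigma(L_i-h)}{16\sqrt d}=\frac{\sigma(h-|L_i|)}{16\sqrt d}$$
lies in $\mathcal N^\parallel_{3,d}$. It equals $\frac12\sqrt{k/n}$ at $x_i$ and zero at the other actions. For these $k$ bandit problems with standard Gaussian noise, every policy has average regret at least $\sqrt{kn}/8$ (Lattimore and Szepesvári, 2020, Exercise 24.1). ∎

## Appendix C. Proof of Proposition 2

**Decoupling.** Let $(f,X)$ be a finitely supported random element of $\mathcal F\times\mathbb B^d$, and let $(f',X')$ be an independent copy. Put $g=f-f^*$ and $V=\mathbb E\,g(X')^2$. We claim that, for every $q>2+\gamma$,
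$$\mathbb E|g(X)|\le CV^{1/q}.\tag{2}$$

Choose $\kappa>0$ and $\gamma'>\gamma$ with $q=(2+\gamma')/(1-\kappa)$. For small $h$, let $N=\lceil h^{-\gamma'}\rceil$ and $\pi=\mathbb P(|g(X)|\ge h^{1-\kappa})$. If $\pi>0$, draw $2N$ independent pairs $(g_i,x_i)$ conditioned on this event. Call $(i,j)$ bad if $i\ne j$ and $|g_i(x_j)|>h$.

If the probability of being bad were at most $1/(4N)$, some outcome would have at most $N$ bad pairs. Deleting one index from each would leave $N$ indices satisfying (1), which is impossible. Hence $V\ge\pi^2h^2/(4N)$, which gives
$$\mathbb P(|g(X)|\ge\tau)\le C\sqrt V\,\tau^{-q/2}$$
for small $\tau$. Since $|g|\le4$, this holds for all $\tau>0$ after enlarging $C$. Integrating over $\tau\ge V^{1/q}$ proves (2). If $X$ takes at most $K$ values, Cauchy–Schwarz also gives $\mathbb E|g(X)|\le\sqrt{KV}$.

**Regret.** Let $\lambda\le1/4$ and define
$$\Gamma_t(f)=\max_af(X_{t,a})-\max_af^*(X_{t,a}),\qquad \ell_t(f)=\tfrac14\big(g(Z_t)^2-2g(Z_t)\xi_t\big)-\lambda\Gamma_t(f).$$
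Then $p_t(f)\propto\exp(-\sum_{t'<t}\ell_{t'}(f))$. Since $|g|,|\Gamma_t|\le4$, averaging over the noise gives
$$\mathbb E_{\xi_t}e^{-\ell_t(f)}\le e^{-g(Z_t)^2/8+\lambda\Gamma_t(f)}\le1+\lambda\Gamma_t(f)+16\lambda^2-g(Z_t)^2/60.$$
Let $W_t=|\mathcal G|^{-1}\sum_f\exp(-\sum_{t'\le t}\ell_{t'}(f))$. Let $V_t$ be the quantity $V$ for the conditional law of $(f_t,Z_t)$ given the past and the current context. Then
$$\mathbb E\log(W_t/W_{t-1})\le\lambda\,\mathbb E\Gamma_t(f_t)+16\lambda^2-\mathbb EV_t/60.$$
The net element closest to $f^*$ shows that $\mathbb E\log W_n\ge-\log|\mathcal G|-1$. The regret in round $t$ equals $(f_t-f^*)(Z_t)-\Gamma_t(f_t)$. Summing and using (2),
$$R_n(f^*)\le n\sup_{V\ge0}\Big(CV^{1/q}-\frac V{60\lambda}\Big)+16\lambda n+\frac{C\log n}\lambda\le Cn\lambda^{\frac1{q-1}}+\frac{C\log n}\lambda.$$
The choice $\lambda=\frac14n^{1/q-1}$ gives $Cn^{1-1/q}\log n$, and we take $q$ close to $2+\gamma$. Using $\sqrt{KV}$ in place of (2), with $\lambda=\frac14\sqrt{\log n/(Kn)}$, gives the other bound. ∎

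## Appendix D. Incidences and the Proof of Theorem 4

We now work along a sequence $h\to0$ and pass to subsequences freely. We write:

- $A\lessapprox B$ if $A\le h^{-o(1)}B$;
- $A\approx B$ if $A\lessapprox B\lessapprox A$;
- $A\ll B$ if $A\le h^cB$ for some fixed $c>0$.

All estimates are uniform in the indices.

### D.1 Flags and Boxes

A *flag* is a point $x_i=(y_i,z_i)\in\mathbb R^{d-1}\times\mathbb R$ with a slope $v_i\in\mathbb R^{d-1}$. Its hyperplane is the zero set of
$$L_i(y,z)=z-z_i-\langle v_i,y-y_i\rangle.$$
We consider families of at most $h^{-C}$ flags with bounded coordinates, allowing repetitions. For $a,b,c\in[0,10]$ with $c\le a+b$, the *$(a,b,c)$-neighbourhood* of $i$ is
$$\{j:\ \|y_j-y_i\|\le h^a,\ \|v_j-v_i\|\le h^b,\ |L_i(x_j)|\le h^c\}.$$

We also partition the family into *$(a,b,c)$-cells*. Round $y_j$ to a grid of mesh $h^a$, round $v_j$ to a point $\bar v_j$ of a grid of mesh $h^b$, and round $z_j-\langle\bar v_j,y_j\rangle$ to a grid of mesh $h^c$. A cell consists of the flags with the same three roundings. Since $c\le a+b$, a cell lies in a constant dilate of the neighbourhood of any of its members. Conversely, a neighbourhood meets $O(h^{-C\theta})$ cells of any partition whose parameters are within $\theta$ of its own.

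**Lemma 6.** *Every family has a subfamily of relative size $\approx1$ in which each $(a,b,c)$-neighbourhood holds a fraction $\approx h^{F(a,b,c)}$ of the flags. Here $F$ is Lipschitz and nondecreasing, and $F(0,0,0)=0$. The same estimate holds for dilates by a factor $\approx1$, and there are $\lessapprox h^{-F(a,b,c)}$ nonempty cells. This can be arranged simultaneously for a fixed number of families on one index set.*

*Proof.* Take a grid of parameters whose mesh tends to zero slowly. It gives $J$ partitions, with $B=(C\log(1/h))^J\approx1$. Among the $N$ indices, keep at least $N/B$ whose cell sizes in each partition $P$ lie in one range $[n_P,2n_P)$.

Repeatedly delete any cell with fewer than $n_P/(2JB)$ surviving members. At most $N/n_P$ cells of $P$ are involved, so at most $N/(2B)$ indices are lost. Every remaining cell of $P$ has size $\approx n_P$. The comparison of cells with neighbourhoods extends the estimate to all parameters, with exponents that are Lipschitz up to $o(1)$. A subsequence converges uniformly. ∎

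We call such a family *uniform*. An *$(a,b)$-box* is an $(a,b,a+b)$-neighbourhood. We *rescale* the box around $i$ by sending flag $j$ to the flag with coordinates
$$\big((y_j-y_i)/h^a,\ \ L_i(x_j)/h^{a+b},\ \ (v_j-v_i)/h^b\big).$$
This produces a bounded family and divides every $L_j(x_{j'})$ by $h^{a+b}$.

For given $\gamma$ and $\Lambda\in(0,2]$, write
$$F(a,b)=F(a,b,a+b),\qquad G(a,b)=F(a,b)-\gamma(a+b),$$
and let $\Delta_\Lambda=\{(a,b):a,b\ge0,\ a+b\le\Lambda\}$. A family is *$(\gamma,\Lambda)$-spread* if each box with $(a,b)\in\Delta_\Lambda$ holds a fraction $\lessapprox h^{\gamma(a+b)}$ of it.

Call $(a,b)\in\Delta_\Lambda$ a *forward minimum* if $G(a,b)\le G(a',b')$ whenever $(a',b')\in\Delta_\Lambda$, $a'\ge a$ and $b'\ge b$. At a forward minimum, each rescaled box is $(\gamma,\Lambda-a-b)$-spread.

We parametrise hyperplanes by slope and intercept. For a measure $\mu$, let $\mu^*(\rho)$ be the largest mass of a ball of radius $\rho$. Let $\mu$ and $\nu$ be the empirical distributions of the points and hyperplanes in a rescaled $(a,b)$-box of a uniform family. Then
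$$\mu^*(h^r)\lessapprox h^{F(a+r,b)-F(a,b)},\qquad\nu^*(h^r)\lessapprox h^{F(a,b+r)-F(a,b)}.\tag{3}$$
Indeed, these balls lie in constant dilates of $(a+r,b)$-boxes and $(a,b+r)$-boxes, respectively.

### D.2 Auxiliary Lemmas

Fix a smooth probability density $\phi$ that is positive exactly on $(-1,1)$, and put $\phi_\delta=\delta^{-1}\phi(\cdot/\delta)$. The smoothed density of $\mu$ at the hyperplane with slope $v$ and intercept $c$ is
$$\Phi_\delta(v,c)=\int\phi_\delta(z-\langle v,y\rangle-c)\,d\mu(y,z).$$

**Lemma 7.** *Let $\mu$ be a measure of mass $\|\mu\|\le1$ on points and $\nu$ a probability measure on hyperplanes, both with bounded support. Suppose that $\mu^*(\rho)\nu^*(\rho)\le A\rho^{d+1+\varepsilon}$ for $\delta\le\rho\le1$, where $0<\varepsilon\le1$. Then, for $\delta\le\delta'\le1$,*
$$\|\Phi_\delta-\Phi_{\delta'}\|^2_{L^2(\nu)}\le CA\|\mu\|\,(\delta')^{\varepsilon}.$$

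*Proof.* Decompose $\phi_\delta-\phi_{\delta'}=\sum_\rho\psi_\rho$ over dyadic $\rho\le1$. Here $\hat\psi_\rho$ is supported at frequencies of order $1/\rho$, or at bounded frequencies if $\rho=1$. We have
$$m_\rho:=\|\hat\psi_\rho\|_\infty\le C\min\{\delta'/\rho,\ 1,\ (\rho/\delta)^{d+2}\}.$$
Let $U_\rho$ be the corresponding part of $\Phi_\delta-\Phi_{\delta'}$. The Sobolev inequality on cubes of side $\rho$ gives
$$\int|U_\rho|^2d\nu\le C\nu^*(\rho)\rho^{-d}\sum_{|\alpha|\le d}\rho^{2|\alpha|}\int_{\|v\|\le C}|\partial^\alpha U_\rho|^2\,dv\,dc.$$
For $\rho<1$, apply Plancherel's theorem in $c$, with dual variable $\tau$, and substitute $\omega=\tau(-v,1)$. The Jacobian is $|\tau|^{d-1}$. Each term of the sum is then at most
$$Cm_\rho^2\rho^{d-1}\int_{\|\omega\|\le C/\rho}|\widehat{\mu_\alpha}(\omega)|^2d\omega\le Cm_\rho^2\rho^{-1}\|\mu\|\mu^*(\rho),$$
where $\mu_\alpha$ is $\mu$ multiplied by a monomial in $y$. Therefore
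$$\|U_\rho\|_{L^2(\nu)}^2\le Cm_\rho^2\rho^{-d-1}\|\mu\|\mu^*(\rho)\nu^*(\rho).$$
This bound is immediate for $\rho=1$. Sum the square roots over $\rho$, using $\mu^*(\rho)\nu^*(\rho)\le A\delta^{d+1+\varepsilon}$ when $\rho<\delta$. ∎

**Lemma 8.** *Let $G\ge0$ be Lipschitz on $\Delta_\Lambda$ with $G(0,0)=0$. Let $\varepsilon>0$ and $0<t_0<\Lambda$. Let $E$ be the set of $(a,b)\in\Delta_{t_0}$ such that*
$$G(a+r,b)+G(a,b+r)\ge2G(a,b)-\varepsilon r\qquad(0\le r\le\Lambda-a-b).\tag{4}$$
*If $N_T$ is the least number of discs of radius $T$ that cover $E$, then $TN_T\to\infty$ as $T\to0$.*

*Proof.* Let $\psi(x)=c\sum_{k\ge k_0}2^{-k}\cos(2^kx)$. For small $c$ and large $k_0$,
$$|\psi(x+r)+\psi(x-r)-2\psi(x)|\le\varepsilon r/2,\qquad\|\psi\|_\infty\le\varepsilon t_0/16.$$
For $\varphi\in[0,2\pi]$, put
$$H(a,b)=G(a,b)+\psi(a-b+\varphi)+\varepsilon(a+b)/4,$$
and let $M(t)$ be the minimum of $H$ on $\Delta_\Lambda\cap\{a+b\ge t\}$.

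The function $M$ is nondecreasing. It is Lipschitz, uniformly in $\varphi$, because $H$ is Lipschitz in the direction $(1,1)$. Also $M(t_0)-M(0)\ge\varepsilon t_0/8$. So $M'(t)>0$ on a subset of $[0,t_0]$ of measure at least some $c'>0$ independent of $\varphi$. For each such $t$, the minimum is attained on $a+b=t$, at a point where
$$H(a+r,b)\ge H(a,b),\qquad H(a,b+r)\ge H(a,b).$$
Adding these inequalities gives (4).

Taken separately, they give $\psi(x\pm r)-\psi(x)\ge-Cr$ at $x=a-b+\varphi$. By the bound on second differences, $x$ lies in
$$X=\{x:\ |\psi(x+r)-\psi(x)|\le C'|r|\text{ for all }|r|\le\Lambda-t_0\}.$$
The set $X$ is closed and periodic. Stepanov's theorem says that a function is differentiable at almost every point where its difference quotients are bounded. Hardy (1916) showed that $\psi$ has no finite derivative anywhere. So $X$ has measure zero.

For uniform $\varphi$, a given disc of radius $T$ therefore meets $\{a-b+\varphi\in X\}$ with probability $o(1)$ as $T\to0$, uniformly in its centre. Each disc accounts for an interval of values of $t$ of length $O(T)$. Hence $c'\le o(1)\,TN_T$. ∎

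### D.3 A Lower Bound for Incidences

**Proposition 9.** *Let $\gamma>\frac{d+1}2$. If $i,j$ are independent uniform members of a $(\gamma,\Lambda)$-spread family, then $\mathbb P(|L_i(x_j)|\le h^\Lambda)\gtrapprox h^\Lambda$.*

*Proof.* We may assume $\varepsilon=\gamma-\frac{d+1}2\le1$. Pass to a uniform subfamily, for which $G\ge0$ on $\Delta_\Lambda$. For small fixed $T>0$, put $\delta=h^T$ and
$$D(a,b)=F(a,b+T,a+b)-F(a,b),\qquad I(a,b)=D(a,b)-D(a+T,b).$$

*Initial estimate.* Draw a flag from a rescaled $(a,b)$-box, where $a,b\le3$. Let $Q$ and $U$ be the grid cubes of side $\delta$ containing its point and its slope. Let $n_Q$ and $n_U$ be their numbers of possible values. Neighbourhoods of representatives of different values have bounded overlap and lie in a dilate of the box. So uniformity gives
$$n_Q\lessapprox h^{F(a,b)-F(a+T,b)},\qquad n_U\lessapprox h^{-D(a,b)},$$
$$\max\mathbb P(Q,U)\lessapprox h^{F(a+T,b)+D(a+T,b)-F(a,b)}.$$
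The product $\Gamma$ of the three left-hand sides satisfies $1\le\Gamma\lessapprox h^{-I(a,b)}$. In particular, $I\ge0$.

Call $(Q,U)$ good if $\mathbb P(Q)\ge1/(4n_Q)$ and $\mathbb P(U)\ge1/(4n_U)$. Good pairs have total probability at least $1/2$, and they satisfy $\mathbb P(Q,U)\le16\Gamma\,\mathbb P(Q)\mathbb P(U)$. For each $U$, group the cubes $Q$ into $O(1/\delta)$ slabs $S$ of thickness $O(\delta)$ with slope in $U$. Let $\pi(S,U)$ be the probability of the good pairs $(Q,U)$ with $Q$ in $S$. For two independent flags of the box, Cauchy–Schwarz gives
$$\mathbb P(|L_i(x_j)|\le C\delta)\ge\sum_{U,S}\pi(S,U)\mathbb P(S)\ge\sum_{U,S}\frac{\pi(S,U)^2}{16\Gamma\,\mathbb P(U)}\ge\frac{c\delta}\Gamma.\tag{5}$$

*Choice of box.* Since $0\le D\le CT$, telescoping in $a$ gives $\int_{[0,3]^2}I\le CT^2$. The function $I$ is nonnegative and Lipschitz, uniformly in $T$. So each point of $\Delta_\Lambda$ with $I>\varepsilon T/4$ contributes at least $cT^3$ to this integral within distance $T/2$. These points can therefore be covered by $O(1/T)$ discs of radius $T$. By Lemma 8, for any small $t_0$ and all sufficiently small $T$, some $(a,b)\in\Delta_{t_0}$ satisfies both (4) and $I(a,b)\le\varepsilon T/4$.

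*Passing to the finest scale.* In such a box, (5) gives $\int\Phi_{2C\delta}\,d\nu\gtrapprox\delta^{\varepsilon/4}$. By (3) and (4), Lemma 7 applies down to the scale $\delta_0=h^{\Lambda-a-b}$, with $A\approx1$. Its error is $\lessapprox\delta^{\varepsilon/2}$, so $\int\Phi_{\delta_0}\,d\nu\gtrapprox\delta^{\varepsilon/4}$. Undoing the rescaling gives
$$\mathbb P(|L_i(x_j)|\le h^\Lambda)\gtrapprox h^{2F(a,b)+\Lambda+\varepsilon T/4}.$$
Since $F(a,b)\le Ct_0$, letting $t_0$ and $T$ tend to zero completes the proof. ∎

### D.4 Proof of Theorem 4

Suppose (1) holds with $N=\lceil h^{-\gamma'}\rceil$, and fix $\gamma$ with $\frac{d+1}2<\gamma<\gamma'$. Each $f_i$ is a $1$-Lipschitz function of $\langle\theta_i,x\rangle$ for a unit vector $\theta_i$.

Partition $\mathbb R$ into intervals of length $h$, and colour them red or blue at random. Keep $i$ if $f^*(x_i)$ is red and every number within $2h$ of $f_i(x_i)$ is blue. By (1), some colouring keeps a constant fraction of the indices. Kept indices $i\ne j$ satisfy $|\langle\theta_i,x_j-x_i\rangle|>h$, since otherwise $|f^*(x_j)-f_i(x_i)|\le2h$.

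After keeping a further fraction $1/d$, we may assume that the last coordinate of each $\theta_i$ is the largest in absolute value. We obtain bounded flags with $|L_i(x_j)|>h$ for all $i\ne j$.

Make this family uniform, and let $(a,b)$ minimise $G$ on $\Delta_1$. Since $G(a,b)\le0$, an $(a,b)$-box contains $\gtrapprox h^{\gamma(a+b)-\gamma'}\gg h^{a+b-1}$ flags. If $a+b=1$, this is already a contradiction. Otherwise, Proposition 9 shows that a fraction $\gtrapprox h^{1-a-b}$ of the pairs in the box satisfy $|L_i(x_j)|\le h$. This exceeds the fraction with $i=j$, which is again a contradiction. The regret statement follows from Theorem 1 and Proposition 2. ∎

## Appendix E. Proof of Theorem 3

Fix $s$, $C$, $\kappa\in(0,1)$ and $\gamma'>3/2$. We show that, for small $h$, there cannot be $N=\lceil h^{-\gamma'}\rceil$ points $x_i\in\mathbb B^2$ and networks $g_i$ of width $s$, with $\sum_l|w_l|\|\theta_l\|_2\le C$ and arbitrary biases, such that
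$$|g_i(x_i)|\ge h^{1-\kappa}/C,\qquad|g_i(x_j)|\le Ch\quad(j\ne i).\tag{6}$$

This implies the theorem. The differences in (1) have width $2s$. In dimension $d$, a fraction $ch^{d-2}$ of the points have their last $d-2$ coordinates in one cube of side $h$. Fixing those coordinates changes every value by $O(h)$ and gives (6).

Assume from now on that (6) holds along a sequence $h\to0$.

### E.1 Activation Patterns

For a random choice of the vertical axis, each network has probability at least $1/2$ that all its kink lines have slope at most $Cs$. Choose an axis for which this holds for half of the indices, and keep them. Using $\sigma(t)=t+\sigma(-t)$, we can write, on the disc,
$$g_i=A_i+\sum_lw_{il}\,\sigma(\chi_{il}L_{il}-r_{il}),\qquad L_{il}(y,z)=z-z_i-v_{il}(y-y_i).$$
Here $A_i$ is affine, $\chi_{il}=\pm1$ and $0\le r_{il}\le C$. The weights and gradients are bounded. Neurons that are affine on the disc are absorbed into $A_i$.

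Increase each $r_{il}$ by $h$, which preserves (6) with a larger $C$. Add dummy neurons with $w=0$, $v=0$, $\chi=1$ and $r=1$, so that all networks have the same width and the last neuron is always a dummy.

For a binary vector $p$, let
$$A_{i,p}=A_i+\sum_lp_lw_{il}(\chi_{il}L_{il}-r_{il}).$$
The *pattern* $p(i,j)$ has entries $p_l(i,j)=\mathbb I\{\chi_{il}L_{il}(x_j)>r_{il}\}$. Thus $p(i,i)=0$, and
$$|A_{i,p(i,j)}(x_j)|\le Ch\qquad(j\ne i).\tag{7}$$
Call $p$ *null* for $i$ if $|A_{i,p}(x_i)|\le h^{1-\kappa/2}$.

By pigeonholing and Lemma 6, we may keep a fraction $\approx1$ of the indices and assume the following.

- The signs $\chi_l=\chi_{il}$ and the set of null patterns do not depend on $i$ or $h$.
- Each of $r_{il}$, $|r_{ik}-r_{il}|+h^{10}$ and $|v_{ik}-v_{il}|+h^{10}$ is $\approx$ a fixed power of $h$, independent of $i$. We write the last as $h^{e_{kl}}$, and omit $i$ when comparing these sizes.
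- For each $l$, the flags $(x_i,v_{il})$ form a uniform family, with function $F_l$.

The map $p\mapsto A_{i,p}(x_i)$ is affine and equals $g_i(x_i)$ at $p=0$. By (6), zero is not an affine combination of null patterns. Hence there is a fixed vector $\alpha$ such that
$$\langle\alpha,p\rangle=1\quad\text{for every null pattern }p.\tag{8}$$
The rest of the proof contradicts (8).

### E.2 One Box for Each Neuron

Choose $\gamma\in(3/2,2)$ and $\Lambda\in(1,2)$ with $\gamma\Lambda<\gamma'$, and put $G_k(a,b)=F_k(a,b)-\gamma(a+b)$. The forward minima of $G_k$ on $\Delta_\Lambda$ at which $G_k\le0$ form a nonempty compact set. Let $(a_k,b_k)$ be one with the largest first coordinate. Then
$$e_{km}\ge b_k\quad\Longrightarrow\quad a_m\ge a_k.\tag{9}$$
Indeed, if $e_{km}\ge b_k$, the $(a_k,b_k)$-boxes of neurons $k$ and $m$ agree up to dilation by a factor $\approx1$. So $G_m(a_k,b_k)\le0$. Minimising $G_m$ over $a\ge a_k$, $b\ge b_k$ then gives a candidate for $(a_m,b_m)$.

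Call $k$ *inner* if $r_k\ll h^{a_k+b_k}$, meaning that its kink runs deep inside its box. Its *cluster* is
$$C_k=\{l:\ \chi_l=\chi_k,\ \ |r_l-r_k|+h^{a_k}|v_l-v_k|\ll r_k\}.$$
If $C_k$ meets $C_{k'}$ and $a_k\le a_{k'}$, the triangle inequality gives $C_k\subseteq C_{k'}$. The maximal clusters are therefore disjoint.

Let $O$ be the set of neurons that belong to no cluster. It contains the last dummy neuron, and every $m\in O$ satisfies $r_m\gtrapprox h^{a_m+b_m}$.

### E.3 Clusters Cancel

**Lemma 10.** *If $k$ is inner, then $\sum_{l\in C_k}\alpha_l=0$.*

*Proof.* We find two null patterns that differ exactly on $C_k$.

After a reflection, assume $\chi_k=1$. Rescale an $(a_k,b_k)$-box of neuron $k$, and apply the same change of coordinates to all neurons, keeping their names. Now $r_{ik}\approx r$ for a power $r$ of $h$ with $h^{1-a_k-b_k}\le r\ll1$. Membership in $C_k$ means that $\chi_l=1$ and $|r_l-r_k|+|v_l-v_k|\ll r$.

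Let $\varepsilon=2\gamma-3$. For a sufficiently small fixed $\eta>0$, put
$$\delta=rh^\eta,\qquad\delta'=2r^{1/3},\qquad\beta=h^{\eta/2}.$$
Then $h^{\Lambda-a_k-b_k}\le\delta\le\delta'\le\beta$. By (3), $\mu^*(\rho)$ and $\nu^*(\rho)$ are $\lessapprox\rho^\gamma$ for $\rho\ge\delta$.

Cut the box into $O(1/\beta)$ vertical strips $Q$ of width $\beta$. Let $\Phi^Q(i)$ be the smoothed density of $\mu|_Q$ at scale $\delta'$ on the line $L_{ik}=0$. For $t\in\{\pm2,\pm6\}$, let $\Phi_t^Q(i)$ be its smoothed density at scale $\delta$ on the line $L_{ik}=r_{ik}+t\delta$. With $i$ uniform in the box, we claim that
$$\mathbb E\sum_Q\Phi^Q\gtrapprox1,\qquad\mathbb E\sum_Q(\Phi^Q)^2\lessapprox\beta^\varepsilon,\qquad\mathbb E\sum_Q|\Phi^Q_t-\Phi^Q|\ll1.\tag{10}$$

The first estimate is Proposition 9 at scale $r^{1/3}$.

For the second, the smoothed density of $\mu|_Q$ at scale $\beta$ is $\lessapprox\beta^{\gamma-1}$. The squares of these densities sum to $\lessapprox\beta^\varepsilon$. By Lemma 7, passing from scale $\beta$ to $\delta'$ adds $\lessapprox\sum_Q\mu(Q)\beta^\varepsilon=\beta^\varepsilon$.

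For the third, each line is shifted by $\lessapprox r$. So the shifted lines give mass $\lessapprox h^{-2\eta}\rho^\gamma$ to balls of radius $\rho\ge\delta$. By Lemma 7 and Cauchy–Schwarz over $Q$, passing from scale $\delta$ to $\delta'$ on these lines costs $\lessapprox\beta^{-1/2}h^{-\eta}(\delta')^{\varepsilon/2}\ll1$. Undoing the shift at scale $\delta'$ costs $\lessapprox r/(\delta')^2\ll1$. This proves (10).

Call $Q$ *full* for $i$ if all four numbers $\Phi^Q_t(i)$ are positive. The first and third estimates give $\mathbb E\sum_{Q\text{ full}}\Phi^Q\gtrapprox1$. By the second and Cauchy–Schwarz, some $i$ has $\gtrapprox\beta^{-\varepsilon}$ full strips.

Fix this $i$ and put $\zeta=(L_{ik}-r_{ik})/\delta$. For each $t$, every full strip contains a point $x_j$ with $|\zeta(x_j)-t|\le1$. None of these points is $x_i$, since $|\zeta(x_i)|\approx h^{-\eta}$. We now compare their patterns.

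If $l\in C_k$, the input of neuron $l$ differs from $\delta\zeta$ by $\ll\delta$, since $\eta$ is small. So $p_l=1$ when $t>0$, and $p_l=0$ when $t<0$.

If $l\notin C_k$, its input at these points is
$$\chi_lr_{ik}-r_{il}+\chi_l(v_{ik}-v_{il})(y-y_i)+O(\delta).$$
The main term is affine in $y-y_i$ and has a coefficient of size $\gtrapprox r$. On all but $O(1)$ strips, it has constant sign and size $\gtrapprox r\beta\gg\delta$. On those strips, $p_l$ is the same at all four points.

By pigeonholing, two full strips at distance at least $2\beta$ show the same patterns $p^+$ for $t>0$ and $p^-$ for $t<0$, where $p^+-p^-$ is the indicator of $C_k$.

Take the points with $t=2$ and $t=6$ in one strip, and the point with $t=2$ in the other. In the coordinates $(y,\zeta)$, they form a bounded triangle of area at least $\beta$. So $x_i$ is an affine combination of them with coefficients of size $\lessapprox h^{-\eta}/\beta$. By (7),
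$$|A_{i,p^+}(x_i)|\lessapprox h^{1-3\eta/2},$$
and $p^+$ is null once $\eta<\kappa/3$. The same argument applies to $p^-$. Subtracting the two instances of (8) proves the lemma. ∎

### E.4 Moving Along the Remaining Kinks

For $m\in O$ and a parameter $a'>a_m$, an *$m$-step* replaces an index $i$ by a uniform index $j$ from the same cell of neuron $m$, with cell parameters $(a',b_m,\min\{a'+b_m,\Lambda\})$. This preserves the uniform distribution on indices. Put
$$u_m=h^{a'},\qquad D_{lm}=u_mh^{\min\{b_m,e_{lm}\}}.$$
These are the typical length of the step and its typical effect on the input of neuron $l$. The definition of a cell and the identity $L_{il}(x_j)=L_{im}(x_j)+(v_{im}-v_{il})(y_j-y_i)$ give
$$|y_j-y_i|\le u_m,\qquad|v_{jl}-v_{il}|\lessapprox D_{lm}/u_m,\qquad|L_{il}(x_j)|\lessapprox D_{lm}+h^\Lambda.\tag{11}$$

**Lemma 11.** *For a set of $a'>a_m$ of positive measure, the following holds. For each fixed $\eta>0$, an $m$-step from a uniform index satisfies each of these bounds with probability $1-o(1)$:*

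*(i) $|y_j-y_i|\ge h^\eta u_m$.*

*(ii) $|L_{il}(x_j)|\ge h^\eta D_{lm}$, provided $D_{lm}\ge h$.*

*(iii) $|A(x_j)|\ge h^\eta|A(x_i)|$, for any affine $A$ that is chosen before $j$, has bounded gradient and satisfies $|A(x_i)|\ge h$.*

*Proof.* It suffices to treat small $\eta$. Let $F$ be the value of $F_m$ at the cell parameters. There are $\lessapprox h^{-F}$ cells, so with probability $1-o(1)$ the cell of $i$ holds a fraction $\gtrapprox h^F$ of all indices. We work on this event.

*Case $a_m+b_m<\Lambda$.* The Lipschitz function $a\mapsto F_m(a,b_m)$ has average slope at least $\gamma>1$ on $[a_m,\Lambda-b_m]$. Choose $a'$ in the interior where its derivative exceeds $1$. In the rescaled cell, a square of side $h^\eta$ has probability $\lessapprox h^{(1+c)\eta}$. So every strip of width $O(h^\eta)$, in any direction, has probability $o(1)$.

Each of the three bounds can fail only in such a strip. This is clear for (i). For (ii), the rescaled gradient of $L_{il}$ has size $\approx D_{lm}$. For (iii), if the bound fails anywhere in the cell, the rescaled gradient of $A$ has size at least $c|A(x_i)|$.

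*Case $a_m+b_m=\Lambda$.* The function $a\mapsto F_m(a,b_m,\Lambda)$ is at most $\gamma\Lambda<\gamma'$ at $a=a_m$. It equals $\gamma'$ at $a=\Lambda$, because (6) forces the points to be $h$-separated. Choose $a'\in(a_m,\Lambda)$ where its derivative is positive. Then $y_j$ falls in any given interval of length $O(h^\eta u_m)$ with probability $o(1)$. This gives (i).

On the cell, every affine $A$ with bounded gradient satisfies
$$A(x_j)=A(x_i)+c_A(y_j-y_i)+O(h^\Lambda)$$
for some number $c_A$. For $\eta<\Lambda-1$, failure of (iii) therefore confines $y_j$ to an interval of length $O(h^\eta u_m)$. In (ii), the condition $D_{lm}\ge h$ forces $e_{lm}<b_m$. So $A=L_{il}$ has $|c_A|\approx D_{lm}/u_m$, and (ii) follows from (i) with $\eta/2$. ∎

Choose the parameters $a'$ for $m\in O$ one at a time, avoiding finitely many values each time. We can thus ensure that the $u_m$ have distinct exponents. We can also ensure that, for each neuron $l$, the numbers $r_l$ and $D_{lm}$, $m\in O$, have distinct exponents. Since $a'>a_m$,
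$$D_{mm}\ll r_m\qquad(m\in O).\tag{12}$$

### E.5 Inclusion–Exclusion

For $S\subseteq O$, start at a uniform index $i$ and take one $m$-step for each $m\in S$, in order of decreasing $u_m$. Write the resulting path as $i=i_0,i_1,\dots,i_{|S|}=j$, and let
$$P_l(S)=\mathbb P\big(p_l(i,j)=1\big).$$
Every $i_t$ is uniform, so Lemma 11 applies to each step. We take $\eta$ smaller than all the finitely many gaps between exponents used below. Statements about the path hold with probability $1-o(1)$.

**The final pattern is null if $S\neq\emptyset$.** The first step is much longer than the others, so $j\ne i$ by (i). If $p$ is not null, applying (iii) to $A_{i,p}$ at each step gives $|A_{i,p}(x_j)|\ge h^{1-\kappa/4}$. By (7), $p(i,j)\ne p$.

**Each neuron is decided by at most one step.** For every $l$,
$$L_{il}(x_j)=\sum_tL_{i_{t-1}l}(x_{i_t})+\sum_t(v_{i_{t-1}l}-v_{il})(y_{i_t}-y_{i_{t-1}}).$$
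By (11), the second sum is bounded by terms of size $\lessapprox D_{lm}u_{m'}/u_m$, where $m'$ comes after $m$. Each such term is $\ll D_{lm}$.

Let $M_l$ be the largest of $r_l$ and the numbers $D_{lm}$, $m\in S$. By (11), (ii) and the distinctness of the exponents,
$$|\chi_lL_{il}(x_j)-r_{il}|\ge h^\eta M_l/2.\tag{13}$$
If $M_l=r_l$, then $p_l(i,j)=0$. If $M_l=D_{lm}$, then $p_l(i,j)$ is determined by the sign of $\chi_lL_{i_{t-1}l}(x_{i_t})$ at the $m$-step. The law of that step does not depend on $S$.

By (12), a neuron $l\in O$ is never decided by its own step. Therefore
$$P_l(S\cup\{l\})=P_l(S\setminus\{l\})+o(1)\qquad(l\in O).\tag{14}$$

**Neurons in a cluster agree.** Let $l\in C_k$. The inputs of neurons $l$ and $k$ at $x_j$ differ by at most
$$|r_l-r_k|+|v_l-v_k|\sum_{m\in S}u_m.$$
The first term is $\ll r_k$. If $e_{km}\ge b_k$, then (9) gives $u_m\le h^{a_k}$, so $|v_l-v_k|u_m\ll r_k$. If $e_{km}<b_k$, then
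$$|v_l-v_k|\ll r_kh^{-a_k}\ll h^{b_k}\le h^{e_{km}},$$
so $|v_l-v_k|u_m\ll D_{km}$. The difference is thus $\ll M_k$, and (13) gives $p_l(i,j)=p_k(i,j)$.

**Conclusion.** By Lemma 10, the clusters contribute zero to $\langle\alpha,p(i,j)\rangle$. Since $p(i,i)=0$, equation (8) gives
$$\sum_{l\in O}\alpha_lP_l(S)=\mathbb I\{S\ne\emptyset\}+o(1).$$
Multiply by $(-1)^{|S|}$ and sum over $S\subseteq O$. The left side is $o(1)$ by (14). The right side is $-1+o(1)$, because $O$ is nonempty.

This contradiction rules out (6) and bounds the isolation exponent by $d-\frac12$. The regret statements follow from Proposition 2 and Theorem 1. ∎
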